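\documentclass{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\title{Error bounds for the Heavy Lasso: a short proof via random rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Heavy Lasso of Mai (2025) combines the Student loss $\log(1+t^2/\nu)$ with an $\ell_1$ penalty. Its main theorem asserts errors of order $\sqrt{s\log p/n}$ in $\ell_2$ and $s\sqrt{\log p/n}$ in $\ell_1$, given a bounded design, a restricted eigenvalue condition and noise of finite variance. We prove these rates for the unconstrained global minimizer from a triangle inequality, one union bound and random rounding. No localization, local strong convexity, contraction or peeling is needed. The printed statement is false without two corrections: the loss must identify the centre of the noise, and the constants cannot be uniform over signals of all sizes. We prove the theorem for exactly those noise laws for which it is true, and obtain uniform constants under a condition on the signal whose order cannot be improved.
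\end{abstract}

Keywords: robust regression; Lasso; Student loss; random rounding; non-asymptotic bounds

\section{Introduction}
\label{sc_intro}

The Lasso \cite{tib} is the standard estimator of a sparse regression vector $\beta^*$ when there are more covariates than observations. Its analysis is short because the squared loss expands exactly into a linear noise term and a quadratic form in the design \cite{brt}. Under heavy-tailed noise one prefers a loss that grows slowly, and this expansion is lost. The Heavy Lasso of Mai \cite{mai} uses the Student loss, which grows logarithmically and is therefore not convex.

Such losses are usually analysed by localization. Stationary points within a constraint set are studied in \cite{loh17,mbm,evdg}. The work closest to our problem is that of Beyhum and Portier \cite{bp}, who treat unconstrained global minimizers, with bounded losses in their application to robust regression. They confine the estimator to a large ball, prove consistency by uniform convergence, and then combine local strong convexity with an increment bound derived from the contraction theorem.

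The argument for Theorem~1 of \cite{mai} is also local. It combines a Bernstein bound on the gradient with a local restricted strong convexity lemma, and it has three gaps. The lemma is quoted without proof from a paper on the Huber loss \cite{loh21}. It is applied at the estimator, which has not been shown to lie in the region that the lemma covers. Finally, the identity $\E[\epsilon/(\nu+\epsilon^2)]=0$ is used, although it does not follow from $\E\epsilon=0$. These gaps cannot all be filled, because the statement has counterexamples (Section~\ref{sc_sharp}).

In this work, we correct the statement and give a complete proof that avoids localization. One inequality, valid on all of $\R^p$, replaces the gradient bound, the curvature lemma and the consistency step. It follows from two lemmas of a few lines each.

The second of these lemmas adapts the empirical method of Maurey \cite{pisier}, in the lattice form developed by Barron, Huang, Li and Luo \cite{bhll} and Chatterjee and Barron \cite{cb}. The lattice count, the unbiased rounding and the Taylor step are theirs. They centre the lattice at the origin and obtain risk bounds of order $\|\beta^*\|_1\sqrt{\log p/n}$ for penalized likelihood. We centre it at $\beta^*$ and leave the centre out of the union bound, which gives a bound proportional to $\|\beta-\beta^*\|_1$ with no additive remainder. The first lemma supplies the exponential moment that this method needs, in the spirit of the central condition of \cite{erven}. It starts from the known fact that the square root of the Student loss defines a metric (compare \cite{no}). The concluding cone argument is the usual one \cite{brt}.

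Section~\ref{sc_model} states the theorem. Section~\ref{sc_sharp} shows that the corrections are necessary, and Section~\ref{sc_conclusion} concludes. The entire proof of the theorem is in Appendix~\ref{sc_proof}. Appendix~\ref{sc_compl} proves the complementary results, on which the theorem does not depend.

\section{Problem and Method}
\label{sc_model}

\subsection{Model and estimator}

We observe $y_i=x_i^\top\beta^*+\epsilon_i$ for $i=1,\dots,n$, with $x_i\in\R^p$. The errors are independent copies of a mean-zero variable $\epsilon$, and are independent of the design. Write
$$
S=\operatorname{supp}(\beta^*),\qquad s=|S|,\qquad B=\|\beta^*\|_1 .
$$
Fix $\nu>0$ and put
$$
\rho(t)=\log\Big(1+\frac{t^2}{\nu}\Big),\qquad
L(\beta)=\frac{\nu+1}{2n}\sum_{i=1}^n\rho(y_i-x_i^\top\beta),\qquad
Q(\beta)=L(\beta)+\lambda\|\beta\|_1 .
$$
The Heavy Lasso is any minimizer of $Q$ over $\R^p$. We use the following elementary properties:
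\begin{equation}
\label{eq_rho}
|\rho''|\le \frac2\nu,\qquad
\rho(t)\ge\frac{t^2}{\nu+t^2},\qquad
\frac{\rho(t)}{t^2}\ \text{ decreases in } |t| .
\end{equation}
The last one follows from the concavity of $z\mapsto\log(1+z/\nu)$.

\subsection{Intuition on the proof}

Two features of the loss are enough.
\begin{itemize}
\item Since $\E e^{\rho(\epsilon)}=1+\E\epsilon^2/\nu$, finite variance makes $\sqrt{\rho(\epsilon)}$ sub-Gaussian. The triangle inequality for $\sqrt\rho$ passes this on to every increment $\rho(\epsilon-u)-\rho(\epsilon)$, with a variance factor of order $\rho(u)$, however large $u$ is.
\item On a lattice of mesh $h$, a union bound costs about $\|\Delta\|_1(\log p)/h$ at the point $\Delta$. Since $\rho''$ is bounded, rounding an arbitrary $\Delta$ to the lattice at random costs about $nh\|\Delta\|_1$. The two costs balance at $h\asymp\sqrt{\log p/n}$.
\end{itemize}

\subsection{Theoretical guarantee}

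We condition on the design. The first assumption is that of \cite{mai}.

\begin{assume}
\label{as_main}
There are constants $K,\kappa>0$ such that:
\\
(A1): $|x_{ij}|\le K$ for all $i,j$;
\\
(A2): $\frac1n\sum_i(x_i^\top\Delta)^2\ge\kappa\|\Delta\|_2^2$ whenever $\|\Delta_{J^c}\|_1\le3\|\Delta_J\|_1$ for some $J$ with $|J|=s$;
\\
(A3): $\sigma^2:=\E\epsilon^2<\infty$.
\end{assume}

Only the case $J=S$ of (A2) is used. The second assumption concerns the population excess loss
$$
\mu(u)=\E\big[\rho(\epsilon-u)-\rho(\epsilon)\big].
$$

\begin{assume}
\label{as_id}
There is $a\in(0,1]$ such that $\mu(u)\ge a\rho(u)$ for all $u\in\R$.
\end{assume}

This says only that $0$ is the unique minimizer of $\mu$ and is non-degenerate. It holds for every symmetric unimodal noise density and every $\nu$ (Proposition~\ref{pr_suff}). It is missing from \cite{mai}, but the theorem fails for every noise law that violates it (Proposition~\ref{pr_nec}).

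\begin{theorem}
\label{thm_main}
Let Assumptions \ref{as_main} and \ref{as_id} hold. Let $\delta\in(0,1)$, $A=1+\sigma^2/\nu$, and
$$
\lambda\ \ge\ \lambda_0:=12(\nu+1)K\sqrt{\frac{A\log(4p/\delta)}{a\nu n}} .
$$
With probability at least $1-\delta$, every $\widehat\beta$ with $Q(\widehat\beta)\le Q(\beta^*)$, and in particular the Heavy Lasso, satisfies
\begin{equation}
\label{eq_rates}
\|\widehat\beta-\beta^*\|_2\le CH\lambda\sqrt s,
\qquad
\|\widehat\beta-\beta^*\|_1\le 4CH\lambda s,
\end{equation}
with $H=1+B^2$. One may take $H=1$ if
\begin{equation}
\label{eq_signal}
\lambda sB\le c\log(2+B).
\end{equation}
The constants $c,C>0$ depend only on $\nu,K,\kappa,a$.
\end{theorem}

Taking $\delta=1/p$ and $\lambda$ of the order of $\lambda_0\asymp\sqrt{\log p/n}$ gives the conclusion of \cite[Theorem~1]{mai}:
$$
\|\widehat\beta-\beta^*\|_2\lesssim\sqrt{\frac{s\log p}{n}},
\qquad
\|\widehat\beta-\beta^*\|_1\lesssim s\sqrt{\frac{\log p}{n}} .
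$$
If the hidden constants may depend on $\|\beta^*\|_1$, no relation between $n$, $p$ and $s$ is required. Under \eqref{eq_signal} they do not depend on $\beta^*$.

The proof also covers heteroscedastic noise, provided that the variance bound and Assumption~\ref{as_id} hold given each $x_i$ with common constants.

\section{The role of the assumptions}
\label{sc_sharp}

We first describe the noise laws that are covered.

\begin{proposition}
\label{pr_suff}
Under (A3), Assumption \ref{as_id} holds if and only if $\mu(u)>0$ for all $u\neq0$ and $\mu''(0)>0$. Each of the following is sufficient:
\begin{itemize}
\item[(i)] $\epsilon$ has an even density that is non-increasing on $[0,\infty)$;
\item[(ii)] $\E[\epsilon/(\nu+\epsilon^2)]=0$ and $\nu>5\sigma^2$.
\end{itemize}
\end{proposition}

Conditions like (i) are standard in this area \cite{mbm,bp,wbk}. The identity in (ii) is the one used in the proof in \cite{mai}.

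Next we show that both corrections are forced.

\begin{proposition}
\label{pr_nec}
Fix $\nu$ and a noise law satisfying (A3). Let $n\to\infty$, $p=2n$ and $\lambda\asymp\sqrt{\log p/n}$. Consider either of the following cases:
\begin{itemize}
\item[(a)] Assumption \ref{as_id} fails, and $s=1$;
\item[(b)] Assumption \ref{as_id} holds, and $s,B$ are sequences with $s$ even, $\lambda s\to0$ and $\lambda sB/\log(2+B)\to\infty$.
\end{itemize}
There is an i.i.d.\ design that satisfies (A1) with $K=1$, and (A2) with $\kappa=1/2$ with probability tending to one, and there is an $s$-sparse $\beta^*$, such that the Heavy Lasso obeys
$$
\|\widehat\beta-\beta^*\|_1/(\lambda s)\to\infty\quad\text{in probability}.
$$
In case (a) the non-zero entry of $\beta^*$ does not depend on $n$. In case (b), $\|\beta^*\|_1=B$.
\end{proposition}

For example, if $\epsilon=\pm2\sqrt\nu$ with equal probabilities, then $\mu(2\sqrt\nu)=\frac12\log17-\log5<0$. The printed theorem thus fails even for bounded symmetric noise. Case (b) includes Gaussian noise with $s\asymp n^{1/3}$ coefficients equal to one, although $s\log p\ll n$ there.

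Condition \eqref{eq_signal} can be relaxed if more is assumed about the design. The same two lemmas give the following variant, which includes the bounded sub-Gaussian designs and the regime $\lambda B\to0$ of \cite{bp}.

\begin{proposition}
\label{pr_random}
In Theorem \ref{thm_main}, replace (A2) by the assumption that the $x_i$ are i.i.d., with $\E(x_1^\top v)^2\ge\kappa$ and $\E(x_1^\top v)^4\le\tau$ for all unit vectors $v$. With probability at least $1-\delta$ over the design and the noise, \eqref{eq_rates} holds with $H=1$ for every $\widehat\beta$ such that $Q(\widehat\beta)\le Q(\beta^*)$ and $\|\widehat\beta-\beta^*\|_2\le1$. The last restriction is unnecessary if $\lambda B\le c$. Here $c$ and $C$ also depend on $\tau$.
\end{proposition}

\section{Conclusion}
\label{sc_conclusion}

The rates for the Heavy Lasso follow from one global lower bound on the empirical loss, whose proof uses an exponential moment at each point and a bound on second derivatives. The two changes to the statement of \cite{mai} are required by the estimator itself. Like that statement, our result concerns the minimizer. It covers the output of an iterative algorithm whenever the objective there is at most $Q(\beta^*)$, and makes no claim about other stationary points.

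\appendix
\section{Proofs}
\label{sc_proof}

Put $\eta=a/(16A)$ and $b=a(\nu+1)/4$.

\begin{proof}[\bf Proof of Theorem \ref{thm_main}]
We use Lemmas \ref{lm_exp} and \ref{lm_round}, which are proved directly afterwards.

\medskip
\noindent Step 1: A global lower bound.
\\
Define
\begin{equation}
\label{eq_F}
F(\Delta)=\eta\sum_{i=1}^n\Big[\frac a2\rho(x_i^\top\Delta)-\rho(\epsilon_i-x_i^\top\Delta)+\rho(\epsilon_i)\Big].
\end{equation}
Then $F(0)=0$, and $\E e^{F(\Delta)}\le1$ by Lemma \ref{lm_exp} and independence. By (A1) and \eqref{eq_rho}, $\partial_j^2F\ge-2M$ with $M=2\eta nK^2/\nu$. Apply Lemma \ref{lm_round} and multiply its conclusion by $(\nu+1)/(2\eta n)$. The coefficient of $\|\Delta\|_1$ becomes $(\nu+1)K\sqrt{32A\log(4p/\delta)/(a\nu n)}$, which is at most $\lambda_0/2$. Hence, with probability at least $1-\delta$,
\begin{equation}
\label{eq_key}
L(\beta^*+\Delta)-L(\beta^*)\ \ge\ \frac bn\sum_{i=1}^n\rho(x_i^\top\Delta)-\frac{\lambda_0}2\|\Delta\|_1
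\qquad\text{for all }\Delta\in\R^p .
\end{equation}
The rest of the proof is deterministic.

\medskip
\noindent Step 2: The cone condition.
\\
Let $\Delta=\widehat\beta-\beta^*$ and $r=\|\Delta\|_1$. We may assume $r>0$. By the triangle inequality, $\|\beta^*\|_1-\|\widehat\beta\|_1$ is at most $2\|\Delta_S\|_1-r$, and also at most $2B-r$. So \eqref{eq_key} and $Q(\widehat\beta)\le Q(\beta^*)$ give
\begin{equation}
\label{eq_basic}
\frac bn\sum_{i=1}^n\rho(x_i^\top\Delta)+\frac\lambda2\,r\ \le\ 2\lambda\min\{\|\Delta_S\|_1,\,B\}.
\end{equation}
In particular $r\le4B$ and $r\le4\|\Delta_S\|_1\le4\sqrt s\|\Delta\|_2$. Thus (A2) applies to $\Delta$, and the $\ell_1$ bound will follow from the $\ell_2$ bound.

\medskip
\noindent Step 3: The rates.
\\
Put $g(r)=K^2r^2/\rho(Kr)$. Since $|x_i^\top\Delta|\le Kr$, \eqref{eq_rho} gives $\rho(x_i^\top\Delta)\ge(x_i^\top\Delta)^2/g(r)$ and $g(r)\le\nu+K^2r^2$. By (A2) and \eqref{eq_basic}, $b\kappa\|\Delta\|_2^2/g(r)\le2\lambda\sqrt s\|\Delta\|_2$. Therefore
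\begin{equation}
\label{eq_final}
\|\Delta\|_2\le\frac{2\lambda\sqrt s}{b\kappa}\,g(r)\le\frac{2\lambda\sqrt s}{b\kappa}\,(\nu+K^2r^2).
\end{equation}
This proves \eqref{eq_rates} with $H=1+B^2$, because $r\le4B$. It proves \eqref{eq_rates} with $H=1$ if $r\le1$.

If $r>1$, then $g(r)\le C_1r^2/\log(2+r)$ for a constant $C_1=C_1(\nu,K)$. Combine \eqref{eq_final} with $r\le4\sqrt s\|\Delta\|_2$ and divide by $r$. Since $r/\log(2+r)$ increases with $r$, and $r\le4B$, we get
$$
1\le\frac{8C_1}{b\kappa}\cdot\frac{\lambda sr}{\log(2+r)}\le\frac{32C_1}{b\kappa}\cdot\frac{\lambda sB}{\log(2+B)} .
$$
Condition \eqref{eq_signal} with $c=b\kappa/(64C_1)$ excludes this case.
\end{proof}

\begin{lemma}
\label{lm_exp}
Under (A3) and Assumption \ref{as_id}, for every $u\in\R$,
$$
\E\exp\big\{-\eta[\rho(\epsilon-u)-\rho(\epsilon)]\big\}\le\exp\{-\eta a\rho(u)/2\}.
$$
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_exp}]
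The function $d=\sqrt\rho$ is even. On $(0,\infty)$ it increases, while $d(t)/t$ decreases by \eqref{eq_rho}. It is therefore subadditive, so $|d(\epsilon)-d(u)|\le d(\epsilon-u)\le d(\epsilon)+d(u)$. Squaring gives
\begin{equation}
\label{eq_cos}
\rho(\epsilon-u)-\rho(\epsilon)=\rho(u)-2d(u)Z,\qquad\text{where } |Z|\le d(\epsilon).
\end{equation}
Now $\E e^{Z^2}\le\E(1+\epsilon^2/\nu)=A$, so $\E Z^{2k}\le k!\,A^k$ for all $k\ge0$. Let $Z'$ be an independent copy of $Z$. By Jensen's inequality and $(2k)!\ge2^k(k!)^2$,
$$
\E e^{t(Z-\E Z)}\le\E e^{t(Z-Z')}
=\sum_{k\ge0}\frac{t^{2k}\,\E(Z-Z')^{2k}}{(2k)!}
\le\sum_{k\ge0}\frac{(4At^2)^k\,k!}{(2k)!}\le e^{2At^2}.
$$
With $t=2\eta d(u)$, the expectation in the lemma equals $e^{-\eta\mu(u)}\E e^{t(Z-\E Z)}$. This is at most $\exp\{-\eta(a-8A\eta)\rho(u)\}$, and $8A\eta=a/2$.
\end{proof}

\begin{lemma}
\label{lm_round}
Let $M>0$ and $\delta\in(0,1)$. Let $F$ be a random $C^2$ function on $\R^p$ with $F(0)=0$, such that $\E e^{F(\Delta)}\le1$ and $\partial_j^2F(\Delta)\ge-2M$ for all $\Delta$ and $j$. Then, with probability at least $1-\delta$,
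$$
F(\Delta)\le2\sqrt{M\log(4p/\delta)}\;\|\Delta\|_1\qquad\text{for all }\Delta\in\R^p .
$$
\end{lemma}

\begin{proof}[\bf Proof of Lemma \ref{lm_round}]
Put $t=\log(4p/\delta)$ and $h=\sqrt{t/M}$. A point $k\in\mathbb Z^p$ with $\|k\|_1=m$ is a sum of $m$ signed coordinate vectors, so there are at most $(2p)^m$ such points. For each of them, Markov's inequality gives $\mathbb P(F(hk)>tm)\le e^{-tm}$. Since $\sum_{m\ge1}(2pe^{-t})^m\le\delta$ and $F(0)=0$, with probability at least $1-\delta$ we have
$$
F(v)\le (t/h)\|v\|_1\qquad\text{for all } v\in h\mathbb Z^p .
$$
Fix such a realization of $F$, and any $\Delta$. Independently for each $j$, round $\Delta_j$ to one of the two adjacent multiples of $h$, so that the result $V_j$ has mean $\Delta_j$. The two values never have opposite signs, so $\E_V|V_j|=|\Delta_j|$. If $q$ is the remainder of $|\Delta_j|$ modulo $h$, then $\operatorname{Var}V_j=q(h-q)\le h|\Delta_j|$.

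Replace the $\Delta_j$ by the $V_j$ one at a time, using Taylor's bound $F(z+we_j)\ge F(z)+w\,\partial_jF(z)-Mw^2$. Each linear term has mean zero, so
$$
F(\Delta)\le\E_VF(V)+M\sum_j\operatorname{Var}V_j\le\Big(\frac th+Mh\Big)\|\Delta\|_1 .
$$
Finally, $t/h+Mh=2\sqrt{Mt}$.
\end{proof}

\section{Proofs for Section \ref{sc_sharp}}
\label{sc_compl}

\begin{proof}[\bf Proof of Proposition \ref{pr_suff}]
The function $\mu$ is smooth, because all derivatives of $\rho$ are bounded. By \eqref{eq_cos}, $\mu(u)/\rho(u)\to1$ as $|u|\to\infty$. If $\mu\ge0$, then $\mu'(0)=0$ and $\mu(u)/\rho(u)\to\nu\mu''(0)/2$ as $u\to0$. The equivalence follows by continuity.

(i) The law of $\epsilon$ is a mixture of uniform laws on intervals $[-w,w]$. For such a uniform law, $\mu'(u)=[\rho(u+w)-\rho(u-w)]/(2w)$ has the sign of $u$, and $\mu''(0)=\rho'(w)/w>0$. Both properties pass to mixtures.

(ii) Rescale so that $\nu=1$. From $\rho(t)=2\operatorname{Re}\log(1+it)$ we get $|\rho''|\le2$ and $|\rho^{(4)}|\le12$. Let $f=\mu-\rho$. Taylor expansion in $\epsilon$, with $\E\epsilon=0$, gives $|f|\le2\sigma^2$ and $|f''|\le6\sigma^2$. Also $f(0)=0$, and $f'(0)=0$ by hypothesis. Hence
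$$
|f(u)|\le\sigma^2\min\{2,3u^2\}\le\frac{5\sigma^2u^2}{1+u^2}\le5\sigma^2\rho(u).
$$
In the original units we may therefore take $a=1-5\sigma^2/\nu$.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{pr_nec}]
Step 1: The design.
\\
With probability $1/s$, let the first $s$ entries of $x_i$ all equal $1$. Otherwise let them form a uniformly random sign vector with sum zero. The other entries are independent random signs. Then $\E x_ix_i^\top=I_p$, since for $j<k\le s$ we have $\E x_{ij}x_{ik}=\frac1s-(1-\frac1s)\frac1{s-1}=0$. By Hoeffding's inequality and a union bound, the empirical Gram matrix is within $O_P(\lambda)$ of $I_p$ in the entrywise maximum norm. On each cone in (A2) we have $\|\Delta\|_1^2\le16s\|\Delta\|_2^2$. As $\lambda s\to0$, (A2) holds with $\kappa=1/2$ with probability tending to one.

Let $G(\Delta)=Q(\beta^*+\Delta)-Q(\beta^*)$. Fix $R>0$, and let $G_R$ be the minimum of $G$ over $\|\Delta\|_1\le R\lambda s$. It suffices to find a point at which $G<G_R$ with probability tending to one.

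\medskip
\noindent Step 2: Case (a).
\\
Since $\rho$ is Lipschitz, $G_R\ge-O(\lambda)$. If $\mu'(0)=0$, then $\|\nabla L(\beta^*)\|_\infty=O_P(\lambda)$ by Hoeffding's inequality and a union bound, and Taylor's formula gives the better bound $G_R\ge-O_P(\lambda^2)$.

Take $\beta^*=-u_0e_1$, with $u_0\neq0$ chosen below. For deterministic $u=u_n$ between $0$ and $u_0$, Chebyshev's inequality and $\lambda\sqrt n\to\infty$ give
$$
G(ue_1)=\tfrac{\nu+1}2\mu(u)+O_P(|u|/\sqrt n)-\lambda|u|=\tfrac{\nu+1}2\mu(u)-(1+o_P(1))\lambda|u| .
$$
If $\mu$ takes a negative value, choose $u=u_0$ with $\mu(u_0)<0$. Then $G(ue_1)$ tends to a negative constant, while $G_R\to0$.

Otherwise $\mu\ge0$, so $\mu'(0)=0$, and Proposition \ref{pr_suff} leaves two possibilities. If $\mu(u_0)=0$ for some $u_0\ne0$, take $u=u_0$. If $\mu''(0)=0$, take $u_0=1$ and $u=m_n\lambda$, where $m_n\to\infty$ so slowly that $u\to0$ and $\mu(u)=o(\lambda^2)$. In both cases $G(ue_1)/\lambda^2\to-\infty$ in probability, as required.

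\medskip
\noindent Step 3: Case (b).
\\
Let the first $s$ entries of $\beta^*$ equal $B/s$. Inequality \eqref{eq_key} with $\delta=1/p$ gives $G_R\ge-O_P(\lambda^2s)$. The value $x_i^\top\beta^*$ is $B$ with probability $1/s$, and $0$ otherwise. By Jensen's inequality, $\E\rho(\epsilon+B)\le\log(1+(\sigma^2+B^2)/\nu)$. So Markov's inequality yields
$$
G(-\beta^*)\le O_P\big(s^{-1}\log(2+B)\big)-\lambda B=-(1+o_P(1))\lambda B .
$$
The hypotheses force $B\to\infty$, and $\lambda s\to0$. Hence $\lambda B/(\lambda^2s)\to\infty$, as required.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{pr_random}]
Let $\phi(u)=u^2/(\nu+u^2)$, $\Phi(\Delta)=\E\phi(x_1^\top\Delta)$ and $\theta=\eta a/2\le1$. Then $e^{-\theta\rho}=(1-\phi)^\theta\le1-\theta\phi$. Averaging Lemma \ref{lm_exp} over $x_i$ therefore gives
$$
\E\exp\big\{-\eta[\rho(\epsilon_i-x_i^\top\Delta)-\rho(\epsilon_i)]\big\}\le e^{-\theta\Phi(\Delta)} .
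$$
Moreover $|\phi''|\le2/\nu$. So Steps 1 and 2 of the proof of Theorem \ref{thm_main} remain valid when each $\rho(x_i^\top\Delta)$ in \eqref{eq_F}--\eqref{eq_basic} is replaced by $\Phi(\Delta)$. With $U=x_1^\top\Delta$ and $\Delta\ne0$, the Cauchy--Schwarz inequality gives
$$
\Phi(\Delta)\ge\frac{(\E U^2)^2}{\nu\E U^2+\E U^4}\ge c_1\min\{\|\Delta\|_2^2,1\},
\qquad c_1=\frac{\kappa^2}{\nu\sqrt\tau+\tau}.
$$
Thus $\Delta=\widehat\beta-\beta^*$ satisfies $\|\Delta\|_1\le4\sqrt s\|\Delta\|_2$ and
$$
bc_1\min\{\|\Delta\|_2^2,1\}\le2\lambda\min\{\sqrt s\|\Delta\|_2,\,B\}.
$$
This gives \eqref{eq_rates} with $H=1$ when $\|\Delta\|_2\le1$, and it forces $\|\Delta\|_2<1$ when $\lambda B<bc_1/2$.
\end{proof}

\end{document}
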